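# A Menger Theorem for the Temporal Shortest Duration Path Interdiction Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the temporal shortest duration path interdiction problem, arcs of a directed temporal graph are removed within a budget $B$ so that a fastest $s$-$t$-path takes as long as possible. If the arrival time is attacked instead of the duration, the problem reduces to minimum cuts, and disjoint paths certify that the interdictor cannot do better. For the duration, the problem is strongly $\mathcal{NP}$-hard and Menger's theorem fails. We ask what remains of this theorem.

We show that it remains true *on average*, without any loss: if no $B$ arc removals raise the shortest duration above $D$, then there are $B+1$ arc-disjoint temporal $s$-$t$-paths of average duration at most $D$. One of these paths may have to take time $(B+1)D$, and no comparable statement holds for traversal times or for static graphs. The result follows from an exact min-max theorem whose two sides are computed by one minimum cost circulation.

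For integer removal costs, this yields a polynomial-time algorithm whose objective value is at least the mean of the optimal values for the budgets $0,1,\dots,B$. It is thus a $(B+1)$-approximation, and it attains an $\varepsilon$-fraction of the optimum for budget $(1-\varepsilon)B$. The algorithm is exact if paths can overtake each other only by meeting at a node, which includes all lines with first-in-first-out timetables. On series-parallel graphs, in contrast, we show strong $\mathcal{NP}$-hardness even if every $s$-$t$-path has three arcs.

**2012 ACM Subject Classification** Mathematics of computing → Paths and connectivity problems; Theory of computation → Network flows; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Temporal Graphs, Interdiction Problems, Menger's Theorem, Fastest Paths, Circulations

## 1 Introduction

Menger's theorem explains why a network is robust: if $B$ arc removals cannot separate $s$ from $t$, then there are $B+1$ arc-disjoint $s$-$t$-paths. In a timetable, however, a connection is useful only if it is reasonably fast. The matching notion of robustness is that $B$ cancellations cannot make all connections slow.

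Boeckmann, Thielen, and Wittmann [4] study this notion as the *temporal shortest path interdiction problem* for four measures of the length of a path. They reduce the latest start and the earliest arrival version to minimum cuts, so these versions inherit Menger's theorem. The other two measures are the *duration*, which includes waiting at nodes, and the *traversal time*, which does not. For these, they give one reduction that proves both versions strongly $\mathcal{NP}$-hard, and one algorithm that solves both on extension-parallel graphs.

In this paper, we ask whether the two hard versions still have a Menger theorem. If the interdictor cannot raise the shortest duration or traversal time above $D$, must there be $B+1$ disjoint paths that are short in some sense? The answer separates the two versions. For the traversal time, no bound in terms of $B$ and $D$ holds. For the duration, the paths can be chosen so that their average duration is at most $D$.

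### 1.1 Previous Work

We begin with Menger-type results on temporal graphs. Berman [3] shows that the maximum number of arc-disjoint temporal $s$-$t$-paths equals the minimum number of temporal arcs that separate $s$ from $t$. The analogue for node removals fails [3, 14].

Removing nodes so as to destroy all temporal paths of bounded duration is studied by Harutyunyan, Koupayi, and Pankratov [12]. Closest to our setting, Dondi and Lafond [7] consider removing edges from an undirected temporal graph without traversal times. They prove that minimizing the number of removed edges for an integer deadline $\ell$ is $\mathcal{APX}$-hard, and they give a $2\log_2(2\ell)$-approximation based on minimum cuts in time windows. After time expansion, this is a directed multicut problem with linearly ordered terminals, for which logarithmic guarantees are also given in [5, 8] (see also [6]). These algorithms approximate the removal cost. For the duration reachable within a given budget, ratios below $3/2$ are excluded in [4] unless $\mathcal{P}=\mathcal{NP}$, and we are not aware of a published approximation algorithm.

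On static graphs, Menger-type theorems for paths of bounded length go back to Lovász, Neumann-Lara, and Plummer [17], and the gaps between length-bounded flows and cuts can be polynomially large [2]. Bounds on the average length of disjoint paths are known in terms of global parameters of the graph, such as its order or its flow number [1, 10]. Under the Unique Games Conjecture, static shortest path interdiction has no constant-factor approximation even if the budget may be exceeded by a constant factor [16].

Our proofs use several known ideas. The time-expanded graph is a sparse version of those in [4, 19]. Closing a flow problem by a rewarded return arc is the device behind the temporally repeated flows of Ford and Fulkerson [9]. Comparing the $i$-th arrival with the $i$-th departure is the virtual delay of network calculus [15]. Exchanging path segments at a crossing is a classical tool for planar flows (cf. [13]).

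### 1.2 Our Contribution

We call a family of paths *$D$-timely* if, for each $i$, its $i$-th arrival occurs at most $D$ time units after its $i$-th start. We prove a min-max theorem for the largest $D$-timely family of disjoint paths (Theorem 8). It holds on all temporal graphs, with integer removal costs acting as capacities, and it contains Berman's theorem. It implies Menger's theorem on average (Theorem 9), which we show to be best possible.

The dual side of the min-max theorem provides interdiction strategies. For integer costs, we compute in polynomial time a strategy within budget $B$ whose value is at least the mean of the optimal values for the budgets $0,\dots,B$ (Theorem 12). For arbitrary rational costs, exceeding the budget by a factor of $1+\varepsilon$ gives the ratio $1+1/\varepsilon$. This is the kind of guarantee that [16] conditionally rules out for static graphs.

The loss of this algorithm is caused only by paths that overtake each other without meeting. If there are no such paths, the algorithm is exact and Menger's theorem holds with a deadline for every single path (Theorem 16). The resulting tractable class contains the extension-parallel graphs of [4] as well as all lines with first-in-first-out timetables, which can have exponentially many $s$-$t$-paths. Finally, we show that the problem is strongly $\mathcal{NP}$-hard on series-parallel graphs (Theorem 20).

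## 2 Problem Definition

We use the model of [4]. A *temporal graph* $G=(V,R)$ has $m$ arcs, and parallel arcs are allowed. An arc $r$ leaves the node $\alpha(r)$ at its *start time* $\tau(r)\in\mathbb{Q}$ and reaches the node $\omega(r)$ at its *arrival time* $\rho(r):=\tau(r)+\lambda(r)$, where $\lambda(r)\in\mathbb{Q}_{\ge0}$ is its *traversal time*. A *path* is a sequence $P=(r_1,\dots,r_k)$ with $\omega(r_i)=\alpha(r_{i+1})$ and $\rho(r_i)\le\tau(r_{i+1})$ for all $i<k$. Nodes and arcs may repeat. We write
$$\mathrm{start}(P):=\tau(r_1),\qquad \mathrm{arriv}(P):=\rho(r_k),\qquad \mathrm{dura}(P):=\mathrm{arriv}(P)-\mathrm{start}(P).$$
The traversal time of $P$ is the sum of the traversal times of its arcs. The minimum duration of an $s$-$t$-path is denoted by $\mathrm{SD}(G)$, and it is $+\infty$ if there is no such path. For $S\subseteq R$, we set $G_S:=(V,R\setminus S)$.

▶ **Definition 1.** *The* temporal shortest duration path interdiction problem *(T-SDP-IP) is the following.*

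> **INSTANCE:** A temporal graph $G=(V,R)$, nodes $s\ne t$, removal costs $c:R\to\mathbb{Z}_{>0}$, and a budget $B\in\mathbb{Z}_{\ge0}$
>
> **TASK:** Among all $S\subseteq R$ with $c(S)\le B$, find one that maximizes $\mathrm{SD}(G_S)$.

*A feasible set $S$ is an* interdiction strategy*. The optimal value for budget $j$ is denoted by $\mathrm{OPT}(j)$.*

Costs are encoded in binary. Rational data can be scaled to integers, and arcs of cost zero can be removed in advance. We also assume that no arc enters $s$ and no arc leaves $t$, since an $s$-$t$-path using such an arc contains an $s$-$t$-subpath that uses none and is no slower.

▶ **Definition 2.** *A* family *is a finite multiset of $s$-$t$-paths. It is a* packing *if its paths together traverse each arc $r$ at most $c(r)$ times. Let $a_1\le\dots\le a_k$ be the start times and $b_1\le\dots\le b_k$ the arrival times of the paths in a family, sorted independently. The family is* $D$-timely *if $b_i\le a_i+D$ for all $i$.*

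For unit costs, the paths of a packing are arc-disjoint. A family $\mathcal{F}$ is $D$-timely if and only if
$$|\{P\in\mathcal{F}:\mathrm{start}(P)\le\theta\}|\;\le\;|\{P\in\mathcal{F}:\mathrm{arriv}(P)\le\theta+D\}|\qquad\text{for all }\theta\in\mathbb{R}.\tag{1}$$
Indeed, (1) for $\theta=a_i$ gives $b_i\le a_i+D$. Conversely, if exactly $i\ge1$ paths start by time $\theta$, then $b_i\le a_i+D\le\theta+D$.

A timely family may contain slow paths. For example, a path from time $0$ to time $3$ and a path from time $1$ to time $2$ form a $2$-timely family.

▶ **Lemma 3.** *The following statements hold.*
1. *A family in which every path has duration at most $D$ is $D$-timely.*
2. *The average duration of a nonempty $D$-timely family is at most $D$.*
3. *A $D$-timely family remains $D$-timely if a path of maximum duration is deleted.*

**Proof.** Under the assumption of the first statement, each path counted on the left of (1) is also counted on the right. The second statement holds since the total duration is $\sum_i(b_i-a_i)$. For the third, let $P$ be the deleted path. If $\mathrm{dura}(P)\le D$, the first statement applies. Otherwise, $P$ is counted on the left of (1) whenever it is counted on the right, so its deletion preserves (1). ◀

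For $y:R\to\mathbb{Z}_{\ge0}$ and a path $P=(r_1,\dots,r_k)$, we write $y(P):=\sum_i y(r_i)$.

▶ **Definition 4.** *A function $y:R\to\mathbb{Z}_{\ge0}$ is a* $D$-cover *if $\sum_{P\in\mathcal{F}}y(P)\ge|\mathcal{F}|$ for every $D$-timely family $\mathcal{F}$, whether or not it is a packing. Its* cost *is $\sum_{r\in R}c(r)y(r)$, and its* support *is $\{r:y(r)>0\}$.*

Covers and packings bound the optimal value from opposite sides.

▶ **Observation 5.** *The following statements hold.*
1. *The support $S$ of a $D$-cover $y$ satisfies $\mathrm{SD}(G_S)>D$, and $c(S)$ is at most the cost of $y$.*
2. *If the paths of a packing have durations $d_0\le d_1\le\dots\le d_k$, then $\mathrm{OPT}(j)\le d_j$ for $j=0,\dots,k$.*

**Proof.** A single path of duration at most $D$ is a $D$-timely family, so it contains an arc with $y(r)\ge1$. The cost bound holds since $y\ge1$ on $S$. For the second statement, a set of cost at most $j$ intersects at most $j$ paths of the packing, so one of the $j+1$ fastest survives. ◀

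## 3 Min-Max Theorem, Algorithms, and Complexity Results

In this section, we prove the min-max theorem and show that its Menger-type consequence cannot be strengthened. We then derive an approximation algorithm, identify graphs on which it is exact, and prove hardness on series-parallel graphs.

### 3.1 Menger's Theorem on Average

Fix a rational $D\ge0$. A flow in a time-expanded graph does not record which start belongs to which arrival, so it cannot enforce a bound on the duration of each path. It can, however, enforce timeliness. To achieve this, every unit that reaches $t$ is sent back to $s$ and $D$ time units into the past.

For $v\in V$, let $T_v$ consist of the start times of the arcs leaving $v$ and the arrival times of the arcs entering $v$. To $T_s$, we add the times $\phi-D$ for all $\phi\in T_t$. The static network $H_D$ has a node $(v,\phi)$ for each $v\in V$ and $\phi\in T_v$, and three types of arcs:

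- For each $r\in R$, a *travel arc* of capacity $c(r)$ leads from $(\alpha(r),\tau(r))$ to $(\omega(r),\rho(r))$.
- For each $v\ne t$ and consecutive times $\phi<\phi'$ in $T_v$, a *waiting arc* of infinite capacity leads from $(v,\phi)$ to $(v,\phi')$.
- For each $\phi\in T_t$, a *return arc* of infinite capacity leads from $(t,\phi)$ to $(s,\phi-D)$.

This network has $\mathcal{O}(m)$ nodes and arcs. The *value* of a circulation in $H_D$ is its total flow on the return arcs. It equals the flow on the travel arcs entering copies of $t$ and is therefore bounded. Maximizing it is a minimum cost circulation problem.

▶ **Proposition 6.** *If $H_D$ has an integral circulation of value $k$, then $G$ has a $D$-timely packing of $k$ paths.*

**Proof.** Disregard the return arcs and the waiting arcs at $s$. In the remaining network, copies of $s$ have no incoming arcs, copies of $t$ have no outgoing arcs, and flow is conserved at all other nodes. Decompose the flow into unit flows on paths and cycles, and discard the cycles. A path from $(s,a)$ to $(t,b)$ corresponds to a temporal $s$-$t$-path with start time $a$ and arrival time $b$. By the capacity constraints, these temporal paths form a packing $\mathcal{F}$. The number of paths with arrival time $b$ is the flow on the return arc leaving $(t,b)$, so $|\mathcal{F}|=k$.

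For $\theta\in\mathbb{R}$, let $U:=\{(s,\phi):\phi\in T_s,\ \phi\le\theta\}$. The only arcs entering $U$ are the return arcs from the nodes $(t,b)$ with $b\le\theta+D$. Hence, the flow entering $U$ is the right side of (1). The flow on the travel arcs leaving $U$ is the left side of (1). Since a circulation sends as much flow out of $U$ as into it, (1) holds. ◀

The linear programming dual of the circulation problem has a variable $y(r)\ge0$ for each $r\in R$ and a potential $\pi(p)\in\mathbb{R}$ for each node $p$ of $H_D$. It minimizes $\sum_r c(r)y(r)$ subject to
$$\pi(q)-\pi(p)\;\le\;\begin{cases}y(r)&\text{for the travel arc }(p,q)\text{ of }r,\\ 0&\text{for each waiting arc }(p,q),\\ -1&\text{for each return arc }(p,q).\end{cases}\tag{2}$$
The constraint matrix is totally unimodular. Thus, both problems have integral optimal solutions of equal value, and these can be found in polynomial time (see, e.g., [18]).

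▶ **Proposition 7.** *If $(y,\pi)$ is an integral solution of (2) with $y\ge0$, then $y$ is a $D$-cover.*

**Proof.** A temporal $s$-$t$-path $P$ corresponds to a walk along travel and waiting arcs of $H_D$. Summing (2) along this walk gives
$$y(P)\ge\pi(t,\mathrm{arriv}(P))-\pi(s,\mathrm{start}(P)).$$
Let $\mathcal{F}$ be a $D$-timely family with sorted start times $a_i$ and sorted arrival times $b_i$. Summing over $\mathcal{F}$ and reordering the terms, we obtain
$$\sum_{P\in\mathcal{F}}y(P)\;\ge\;\sum_{i=1}^{|\mathcal{F}|}\big(\pi(t,b_i)-\pi(s,a_i)\big).$$
Since $b_i-D\le a_i$, the node $(s,a_i)$ is reached from $(t,b_i)$ by one return arc followed by waiting arcs. By (2), each term on the right is therefore at least $1$. ◀

From now on, $\nu(D)$ denotes the maximum size of a $D$-timely packing.

▶ **Theorem 8.** *For every temporal graph with positive integer costs and every rational $D\ge0$, the number $\nu(D)$ equals the minimum cost of a $D$-cover. This number and a minimum cost $D$-cover can be obtained from one minimum cost circulation problem on a network of size $\mathcal{O}(m)$.*

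**Proof.** Every $D$-timely packing $\mathcal{F}$ and every $D$-cover $y$ satisfy
$$|\mathcal{F}|\le\sum_{P\in\mathcal{F}}y(P)\le\sum_{r\in R}c(r)y(r).$$
By Propositions 6 and 7, integral optimal solutions of the circulation problem and its dual yield a packing and a cover for which equality holds. ◀

If $D$ is large, every family is $D$-timely and the support of a cover separates $s$ from $t$. Theorem 8 then gives Berman's theorem. For general $D$, it answers the question from the introduction.

▶ **Theorem 9.** *If $\mathrm{OPT}(B)$ is finite, then there is an $\mathrm{OPT}(B)$-timely packing of $B+1$ paths. In particular, if no $B$ arc removals raise the shortest duration above $D$, then there are $B+1$ arc-disjoint $s$-$t$-paths of average duration at most $D$.*

**Proof.** Suppose that $\nu(\mathrm{OPT}(B))\le B$. By Theorem 8 and Observation 5, some interdiction strategy then has a value larger than $\mathrm{OPT}(B)$, which is impossible. Hence, there is an $\mathrm{OPT}(B)$-timely packing of at least $B+1$ paths, and Lemma 3 allows us to reduce it to exactly $B+1$ paths. The second statement follows from Lemma 3 by choosing unit costs. ◀

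### 3.2 Limits of the Theorem

By Theorem 9, each of the $B+1$ paths has duration at most $(B+1)\cdot\mathrm{OPT}(B)$. We show that this can be unavoidable, so the average cannot be replaced by the maximum at any smaller loss.

▶ **Proposition 10.** *For each $B\ge1$, there is a temporal graph with unit costs and zero traversal times in which $\mathrm{OPT}(B)=1$ and the only packing of $B+1$ paths has durations $0,\dots,0,B+1$.*

**Proof.** Take nodes $s,t,h_0,\dots,h_B$ and $p_i,q_i$ for $i=1,\dots,B$. There is an arc $(s,h_0)$ at time $0$ and an arc $(h_B,t)$ at time $B+1$. For each $i\in\{1,\dots,B\}$, the following six arcs are present at time $i$:
$$(s,p_i),\quad(p_i,q_i),\quad(q_i,t),\quad(p_i,h_{i-1}),\quad(h_{i-1},h_i),\quad(h_i,q_i).$$
We describe paths by their nodes. The paths $Q_i:=(s,p_i,q_i,t)$ have duration $0$, and $Q_0:=(s,h_0,\dots,h_B,t)$ has duration $B+1$. Together, they form a packing.

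Any packing of $B+1$ paths uses all arcs leaving $s$. Let $P_0$ be the path beginning with $(s,h_0)$, and let $P_i$ be the path beginning with $(s,p_i)$. The path $P_0$ must use $(h_0,h_1)$. Assume that it uses $(h_{i-1},h_i)$. This is the only arc leaving $h_{i-1}$ at time $i$ or later, so $P_i$ cannot visit $h_{i-1}$, and $P_i=Q_i$. Thus, the arc $(q_i,t)$ is occupied, and $P_0$ continues to $h_{i+1}$, or to $t$ if $i=B$. By induction, the packing is unique.

Now suppose that a set $S$ of at most $B$ arcs intersects all paths of duration at most $1$. Then $S$ consists of exactly one arc from each of $Q_1,\dots,Q_B$. The path $(s,h_0,h_1,q_1,t)$ forces $(q_1,t)\in S$. If $(q_i,t)\in S$ and $i<B$, then $(s,p_i)\notin S$, and the path $(s,p_i,h_{i-1},h_i,h_{i+1},q_{i+1},t)$ forces $(q_{i+1},t)\in S$. Hence, $(q_B,t)\in S$, and the path $(s,p_B,h_{B-1},h_B,t)$ of duration $1$ avoids $S$. This contradiction shows that $\mathrm{OPT}(B)\le1$. Since the unique packing has average duration $1$, Theorem 9 gives $\mathrm{OPT}(B)\ge1$. ◀

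It is also essential that waiting time is counted.

▶ **Proposition 11.** *For each $k\ge1$, there is a temporal graph in which a path of traversal time at most $1$ survives the removal of any single arc, but any two arc-disjoint $s$-$t$-paths have average traversal time $k/2$. The same holds for path lengths in static graphs.*

**Proof.** Take nodes $s=v_0,\dots,v_k=t$. Join $v_{i-1}$ to $v_i$ by two arcs with start time $i$ and traversal times $0$ and $1$. Every choice of one arc per pair is a path, which proves the first claim. Two arc-disjoint paths use all arcs, so their traversal times sum to $k$. Ignoring the start times gives the static example. ◀

### 3.3 Approximation of Temporal Shortest Duration Path Interdiction

Let $D_1<\dots<D_l$ be the nonnegative differences $b-a$, where $a$ is the start time of an arc leaving $s$ and $b$ is the arrival time of an arc entering $t$. Then $l\le m^2$, and the duration of every $s$-$t$-path is among these numbers. We may assume that an $s$-$t$-path exists, so $l\ge1$. The function $\nu$ is nondecreasing.

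The *circulation algorithm* proceeds as follows.

1. If $\nu(D_l)\le B$, it returns the support of a minimum cost $D_l$-cover. This strategy separates $s$ from $t$ and is optimal.
2. Otherwise, it uses binary search to find the smallest index $i$ with $\nu(D_i)\ge B+1$, and it sets $D^\star:=D_i$. It returns the support of a minimum cost $D_{i-1}$-cover, or the empty set if $i=1$.

In the second case, Theorem 8, Observation 5, and Lemma 3 show that the returned set $S$ satisfies $c(S)\le B$ and that
$$\mathrm{SD}(G_S)\ge D^\star\quad\text{and there is a }D^\star\text{-timely packing of }B+1\text{ paths.}\tag{3}$$

Let $T_{\mathrm{MCC}}(m)$ denote the time needed to compute a minimum cost circulation and optimal potentials in a network of size $\mathcal{O}(m)$.

▶ **Theorem 12.** *For every instance of T-SDP-IP with integer costs, the circulation algorithm runs in time $\mathcal{O}(m^2\log m+\log m\cdot T_{\mathrm{MCC}}(m))$ and returns an interdiction strategy $S$ with*
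$$\mathrm{SD}(G_S)\;\ge\;\frac{1}{B+1}\sum_{j=0}^{B}\mathrm{OPT}(j).$$

**Proof.** The running time accounts for sorting the differences and solving $\mathcal{O}(\log m)$ circulation problems. If the algorithm stops in its first step, then $\mathrm{SD}(G_S)=+\infty$. Otherwise, let $d_0\le\dots\le d_B$ be the durations of the packing in (3). Observation 5, Lemma 3, and (3) yield
$$\sum_{j=0}^B\mathrm{OPT}(j)\le\sum_{j=0}^B d_j\le(B+1)\,D^\star\le(B+1)\,\mathrm{SD}(G_S).\qquad◀$$

▶ **Corollary 13.** *The strategy $S$ from Theorem 12 satisfies, simultaneously for all $B'\in\{0,\dots,B\}$,*
$$\mathrm{SD}(G_S)-\mathrm{SD}(G)\;\ge\;\Big(1-\frac{B'}{B+1}\Big)\big(\mathrm{OPT}(B')-\mathrm{SD}(G)\big).$$
*In particular, it is a $(B+1)$-approximation for integer costs. For arbitrary rational costs and every $\varepsilon\in(0,1)$, its value is at least $\varepsilon$ times the optimal value for budget $(1-\varepsilon)B$.*

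**Proof.** In Theorem 12, use $\mathrm{OPT}(j)\ge\mathrm{SD}(G)$ for $j<B'$ and $\mathrm{OPT}(j)\ge\mathrm{OPT}(B')$ for $j\ge B'$. This gives the inequality. As $\mathrm{SD}(G)\ge0$, it implies $\mathrm{SD}(G_S)\ge(1-\frac{B'}{B+1})\,\mathrm{OPT}(B')$. The two special cases follow by choosing $B'=B$ and, after scaling to integers, $B'=\lfloor(1-\varepsilon)B\rfloor$. ◀

Equivalently, a budget that is larger by a factor of $1+\varepsilon$ suffices for the ratio $1+1/\varepsilon$. For example, twice the budget always achieves half the optimal duration.

### 3.4 Polynomial-Time Solvability When Overtaking Occurs Only at Nodes

A timely family can contain a slow path only if this path is overtaken by another one. We show that overtaking is harmless whenever the two paths meet.

▶ **Definition 14.** *A path $(r_1,\dots,r_k)$ is* at node $v$ at time $\theta$ *if $v=\omega(r_i)$ and $\rho(r_i)\le\theta\le\tau(r_{i+1})$ for some $i<k$. Two $s$-$t$-paths* meet *if they are at the same node at the same time. A path $P$* overtakes *a path $Q$ if $\mathrm{start}(P)>\mathrm{start}(Q)$ and $\mathrm{arriv}(P)<\mathrm{arriv}(Q)$.*

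*The* overtaking margin *$M(G)$ is the maximum of $\mathrm{start}(P)-\mathrm{start}(Q)$ over all pairs of $s$-$t$-paths in which $P$ overtakes $Q$ without meeting it. If there is no such pair, we set $M(G):=0$ and call $G$* orderly*.*

▶ **Lemma 15.** *If $G$ has a $D$-timely packing of $k$ paths, then it has a packing of $k$ paths each of which has duration at most $D+M(G)$.*

**Proof.** Among the finitely many $D$-timely packings of $k$ paths, choose a packing $\mathcal{F}$ that maximizes $\sum_{P\in\mathcal{F}}\mathrm{start}(P)\cdot\mathrm{arriv}(P)$.

Suppose that $P\in\mathcal{F}$ overtakes and meets $Q\in\mathcal{F}$. Exchanging their parts after the meeting gives two $s$-$t$-paths. The exchange preserves the multisets of arcs, start times, and arrival times, so the result is again a $D$-timely packing. The sum increases by
$$(\mathrm{start}(P)-\mathrm{start}(Q))\cdot(\mathrm{arriv}(Q)-\mathrm{arriv}(P))>0,$$
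which contradicts the choice of $\mathcal{F}$. Thus, no path of $\mathcal{F}$ both overtakes and meets another one.

Now suppose that $Q\in\mathcal{F}$ has duration larger than $D+M(G)$, and let $\theta:=\mathrm{start}(Q)+M(G)$. Then $Q$ is counted on the left of (1) but not on the right. Hence, some $P\in\mathcal{F}$ is counted on the right but not on the left, i.e.,
$$\mathrm{start}(P)>\mathrm{start}(Q)+M(G)\quad\text{and}\quad\mathrm{arriv}(P)\le\theta+D<\mathrm{arriv}(Q).$$
So $P$ overtakes $Q$, and the two paths meet by the definition of $M(G)$. This is a contradiction. ◀

We partition the arcs of $G$ into *parts*. Each arc from $s$ to $t$ is a part on its own. For each weakly connected component of $G-\{s,t\}$, the arcs incident to its nodes form a part. Every $s$-$t$-path lies within one part, and we regard each part as a temporal graph with terminals $s$ and $t$.

▶ **Theorem 16.** *The following statements hold.*
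1. *On every temporal graph, the strategy $S$ returned by the circulation algorithm satisfies $\mathrm{SD}(G_S)\ge\mathrm{OPT}(B)-M(G)$. In particular, it is optimal if $G$ is orderly.*
2. *Let all parts of $G$ be orderly. Then, for every rational $D\ge0$, the maximum size of a packing of paths of duration at most $D$ equals the minimum cost of an arc set intersecting all such paths. Moreover, T-SDP-IP is solvable in polynomial time on such graphs.*

**Proof.** For the first statement, we may assume that the algorithm reaches its second step. By (3) and Lemma 15, there is a packing of $B+1$ paths of duration at most $D^\star+M(G)$. Observation 5 gives $\mathrm{OPT}(B)\le D^\star+M(G)\le\mathrm{SD}(G_S)+M(G)$.

For the second statement, consider one part and its value $\nu(D)$. By Lemma 15, the part has a packing of $\nu(D)$ paths of duration at most $D$. By Theorem 8 and Observation 5, we can compute a set of cost at most $\nu(D)$ that intersects all such paths in the part. No packing of such paths is larger than the cost of such a set, so both are optimal. Taking the union over all parts proves the equality and yields a cheapest set $S$ with $\mathrm{SD}(G_S)>D$. To solve T-SDP-IP, we search for the largest $D\in\{D_1,\dots,D_l\}$ for which this set costs at most $B$, and we return the empty set if there is none. ◀

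The algorithm does not need to know $M(G)$. To obtain concrete classes, recall that a *series composition* identifies the sink of one graph with the source of another, and a *parallel composition* identifies their sources and their sinks. *Series-parallel* graphs are built from single arcs by these two operations. They are *extension-parallel* if one operand of every series composition is a single arc.

▶ **Proposition 17.** *A temporal graph is orderly in each of the following cases.*
1. *All arcs leaving $s$ have the same start time, or all arcs entering $t$ have the same arrival time.*
2. *It consists of parallel arcs from $s$ to $t$, none of which overtakes another.*
3. *It is the series composition of two orderly graphs.*

**Proof.** In the first two cases, no path overtakes another. In the third case, let $v$ be the common node of the two graphs, which every $s$-$t$-path visits exactly once. Let $P$ overtake $Q$. If $P$ reaches $v$ strictly earlier than $Q$, then it overtakes $Q$ within the first graph, so they meet there. If $P$ leaves $v$ strictly later than $Q$, then it overtakes $Q$ within the second graph, so they meet there. Otherwise, $Q$ is at $v$ during the entire stay of $P$. ◀

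A *first-in-first-out (FIFO) line* is a temporal graph on nodes $s=v_0,\dots,v_k=t$ in which every arc leads from some $v_{i-1}$ to $v_i$ and no arc overtakes a parallel arc. The latter condition holds, for instance, if parallel arcs have equal traversal times. The number of departures from each node is unrestricted.

▶ **Corollary 18.** *Both conclusions of Theorem 16(2) hold for FIFO lines, for extension-parallel graphs, and for all parallel compositions of such graphs.*

**Proof.** FIFO lines are orderly by cases 2 and 3 of Proposition 17. Each part of an extension-parallel graph has only one arc leaving $s$ or only one arc entering $t$, so it is orderly by case 1. Every part of a parallel composition is a part of one of the operands. ◀

### 3.5 Hardness on Series-Parallel Graphs

Orderly graphs may be composed in series, and parallel compositions may be applied afterwards. We now show that the two operations cannot be mixed freely. The reduction is from MAX DICUT. This problem is $\mathcal{NP}$-hard, as can be seen by replacing each edge in an unweighted instance of MAX CUT [11] with two opposite arcs.

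> **INSTANCE:** A directed graph with nodes $1,\dots,N$ and arcs $e_1,\dots,e_\mu$, and a positive integer $\delta\le\mu$
>
> **QUESTION:** Is there a node set $X$ that is left by at least $\delta$ arcs?

Set $\ell:=\mu+2$, $K:=\mu+1$, $C:=2\ell$, and
$$B:=N(2\ell-1)K+\mu-\delta.$$
The temporal graph has the nodes $s,u,w_1,\dots,w_N,t$ and the arcs in the following table. The index $i$ ranges over $1,\dots,N$, except in the last two rows, where $i$ and $i'$ are given by $e_j=(i,i')$.

| Arc | Range of $j$ | From, to | Start time | Arrival time | Cost |
|---|---|---|---|---|---|
| $f_j$ | $1,\dots,\ell$ | $s,u$ | $2j$ | $C+j$ | $B+1$ |
| $g_j$ | $1,\dots,\mu$ | $s,u$ | $2j+1$ | $C+j$ | $1$ |
| $x_{i,j}$ | $1,\dots,\ell$ | $u,w_i$ | $C+j$ | $2C+j$ | $K$ if $j=\ell$, else $2K$ |
| $z_{i,j}$ | $1,\dots,\ell$ | $w_i,t$ | $2C+j$ | $3C+2j-3$ | $K$ if $j=1$, else $2K$ |
| $x^*_j$ | $1,\dots,\mu$ | $u,w_{i'}$ | $C+j$ | $2C+j+2$ | $B+1$ |
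| $z^*_j$ | $1,\dots,\mu$ | $w_i,t$ | $2C+j$ | $3C+2j+1$ | $B+1$ |

All traversal times are positive. We call an $s$-$t$-path *fast* if its duration is at most $3C$.

▶ **Lemma 19.** *The paths $(f_j,x_{i,j},z_{i,j})$ for $j\le\ell$ and $(f_j,x_{i,j},z_{i,j+1})$ for $j<\ell$ are fast. The fast paths containing a starred arc are exactly*
$$(g_j,\,x_{i,j},\,z^*_j)\quad\text{and}\quad(g_j,\,x^*_j,\,z_{i',j+2})\qquad\text{for }e_j=(i,i').$$

**Proof.** The table shows that the listed sequences are paths. Their durations are $3C-3$, $3C-1$, $3C$, and $3C$, respectively.

Conversely, consider a fast path whose three arcs have the $j$-indices $j_1,j_2,j_3$. Then $j_1\le j_2\le j_3$, and $j_3\ge j_2+2$ if the second arc is starred. The path starts at time at most $2j_1+1$, with equality only if its first arc is $g_{j_1}$.

If the third arc is starred, being fast requires $2j_3+1\le2j_1+1$. Hence, $j_1=j_2=j_3$, the first arc is $g_{j_1}$, and the second arc is not starred. If only the second arc is starred, being fast requires $2j_3-3\le2j_1+1$. Hence, $j_1=j_2=j_3-2$, and the first arc is again $g_{j_1}$. ◀

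▶ **Theorem 20.** *T-SDP-IP is strongly $\mathcal{NP}$-hard on series-parallel temporal graphs with unit costs. This holds even if every $s$-$t$-path has three arcs and merging parallel arcs yields an extension-parallel graph. It also holds on series-parallel graphs with unit costs and zero traversal times.*

**Proof.** We show that the MAX DICUT instance is a yes-instance if and only if some interdiction strategy intersects all fast paths.

For each $i$, consider the sequence $z_{i,1},x_{i,1},z_{i,2},x_{i,2},\dots,z_{i,\ell},x_{i,\ell}$ and its $2\ell-1$ pairs of consecutive arcs. The cost of each arc in the sequence is $K$ times the number of pairs containing it. In particular, the arcs $x_{i,1},\dots,x_{i,\ell}$ cost $(2\ell-1)K$ in total, and so do the arcs $z_{i,1},\dots,z_{i,\ell}$.

First, let $X$ be left by at least $\delta$ arcs. Remove all arcs $x_{i,j}$ with $i\in X$, all arcs $z_{i,j}$ with $i\notin X$, and each $g_j$ for which $e_j$ does not leave $X$. This costs at most $B$ and destroys every path without a starred arc. Consider the two paths with a starred arc that Lemma 19 lists for $e_j=(i,i')$. If $e_j$ does not leave $X$, their first arc is removed. Otherwise, $x_{i,j}$ and $z_{i',j+2}$ are removed. Hence, no fast path survives.

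Conversely, let $S$ be an interdiction strategy intersecting all fast paths. It contains no arc of cost $B+1$. By Lemma 19, it therefore contains an arc of every consecutive pair, which already costs $N(2\ell-1)K$. Containing both arcs of some pair would cost an additional $K>\mu-\delta$. So $S$ contains exactly one arc of each pair. For each $i$, it thus contains either all $x_{i,j}$ and no $z_{i,j}$, or vice versa. Let $X$ be the set of indices $i$ of the first kind.

The remaining budget is $\mu-\delta$, so at least $\delta$ of the arcs $g_j$ are not in $S$. For each such $j$ with $e_j=(i,i')$, Lemma 19 forces $x_{i,j}\in S$ and $z_{i',j+2}\in S$. Thus, $i\in X$ and $i'\notin X$, i.e., $e_j$ leaves $X$.

The constructed graph is series-parallel. Merging its parallel arcs yields one arc in series with $N$ parallel paths of two arcs each. All numbers are polynomially bounded, so we can replace each arc $r$ by $c(r)$ parallel copies of unit cost. Finally, zero traversal times are obtained by replacing each copy with two arcs through a new node, one at time $\tau(r)$ and one at time $\rho(r)$. This keeps the graph series-parallel and does not change the optimal value. ◀

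## 4 Extensions

The proof of Theorem 8 uses little about the form of the deadline or about the interior of the network. In this section, we generalize each of the two.

### 4.1 General Deadlines

Let $\Gamma$ be a nondecreasing function that assigns a deadline in $\mathbb{Q}\cup\{\pm\infty\}$ to each start time of an arc leaving $s$. A family is *$\Gamma$-timely* if $b_i\le\Gamma(a_i)$ for all $i$, and *$\Gamma$-covers* are defined accordingly.

▶ **Theorem 23.** *For every nondecreasing $\Gamma$, the maximum size of a $\Gamma$-timely packing equals the minimum cost of a $\Gamma$-cover. This value and an optimal cover can be computed in polynomial time.*

**Proof.** Let $T_s$ contain only the start times of the arcs leaving $s$. The return arc from $(t,b)$ now leads to $(s,a)$ for the smallest $a\in T_s$ with $\Gamma(a)\ge b$, and it is omitted if there is no such $a$.

By monotonicity, the return arcs entering $\{(s,\phi):\phi\le\theta\}$ for $\theta\in T_s$ are exactly those with $b\le\Gamma(\theta)$. The proof of Proposition 6 thus gives (1) with $\Gamma(\theta)$ in place of $\theta+D$, and choosing $\theta=a_i$ shows that the packing is $\Gamma$-timely. If $b_i\le\Gamma(a_i)$, then the return arc from $(t,b_i)$ exists and ends no later than $(s,a_i)$, which is all that Proposition 7 requires. The proof of Theorem 8 is unchanged. ◀

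A constant function $\Gamma$ expresses a bound on the arrival time. A function that jumps from $-\infty$ to $+\infty$ expresses a bound on the start time. In both cases, a family is timely exactly if each of its paths meets its own deadline, so the support of an optimal cover is a cheapest set intersecting all such paths. The two polynomial-time solvable versions from [4] are thus cases in which sorting the starts and arrivals loses no information.

### 4.2 Waiting Time Constraints

For $\Delta\ge0$, a path $(r_1,\dots,r_k)$ is *$\Delta$-restless* if $\tau(r_{i+1})-\rho(r_i)\le\Delta$ for all $i<k$. As in [4], such paths need not be simple.

▶ **Theorem 24.** *Theorems 8, 9, and 12 and Corollary 13 remain valid if all paths are required to be $\Delta$-restless, except that the circulation networks have size $\mathcal{O}(m^2)$.*

**Proof.** Keep the copies of $s$ and $t$, the waiting arcs at $s$, and the return arcs of $H_D$. Give the travel arc of each $r\in R$ its own tail unless $\alpha(r)=s$, and its own head unless $\omega(r)=t$. Whenever $\omega(r)=\alpha(r')$ and $0\le\tau(r')-\rho(r)\le\Delta$, add a waiting arc from the head of the travel arc of $r$ to the tail of the travel arc of $r'$.

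Walks from a copy of $s$ to a copy of $t$ that avoid the return arcs and the waiting arcs at $s$ now correspond exactly to the $\Delta$-restless $s$-$t$-paths. Propositions 6 and 7 use only this correspondence. The remaining proofs use only these propositions, Lemma 3, and Observation 5, none of which depends on which paths are admissible. ◀

## 5 Conclusion

Although shortest duration path interdiction is strongly $\mathcal{NP}$-hard, it is governed by an exact Menger theorem once durations are averaged. The reason is that the total duration of a family depends only on its start times and its arrival times, and not on how they are paired. Traversal times lack this property, and the theorem fails for them. The underlying circulation problem gives approximation guarantees on all temporal graphs and optimal strategies when overtaking occurs only at nodes.

Two questions remain open. First, we do not know the complexity of T-SDP-IP on lines whose parallel arcs may overtake each other, a case that lies between Corollary 18 and Theorem 20. Second, it would be interesting to obtain a ratio sublinear in $B$ without exceeding the budget. By Proposition 10, such a ratio cannot be certified by $B+1$ disjoint paths alone.
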